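\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Rank-Accuracy Trade-off for LoRA from Standard Initialization:\\
Global Convergence for Almost Every Learning-Rate Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rushka and Klabjan showed that LoRA gradient flow reaches the Eckart--Young--Mirsky optimum of the low-rank approximation problem when it is initialized along the singular vectors of the target. We remove the need to know these vectors. For almost every learning-rate schedule, LoRA gradient descent from the standard initialization (one factor zero, the other Gaussian) converges almost surely to a best rank-$r$ approximation, subject to an explicit upper bound on the step size. A single schedule serves every target, dimension, rank and initialization scale. No spectral gap is needed, and boundedness of the iterates is proved rather than assumed. The same method shows that LoRA avoids strict saddles for analytic multi-layer losses that satisfy a nondegeneracy condition at the pretrained weights. The schedule may be arbitrarily close to a constant one, but exactly constant steps are not covered.
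\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \cite{Hu} fine-tunes a weight matrix by training an update $BA$, where $B\in\R^{n\times r}$ and $A\in\R^{r\times m}$. Training starts from $B_0=0$ and a random $A_0$. The basic test of how the accuracy of this procedure depends on $r$ is the problem
\begin{equation}\label{eq:lra}
\min_{B\in\R^{n\times r},\ A\in\R^{r\times m}}\ \frac12\norm{W_0-BA}^2 .
\end{equation}
By the Eckart--Young--Mirsky (EYM) theorem \cite{EY}, its optimal value is $\frac12\sum_{i>r}s_i(W_0)^2$. Rushka and Klabjan \cite[Theorem 2.11]{RK} prove that gradient flow (GF) attains this value if the iterates are bounded and the rows of $A_0$ are multiples of the top $r$ right singular vectors of $W_0$. Such an initialization already contains the optimal subspace, and they leave open how to proceed without the singular value decomposition (SVD) of $W_0$.

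Every non-optimal critical point of \eqref{eq:lra} is a strict saddle, and gradient descent (GD) avoids strict saddles from almost every initial point \cite{Lee}. This does not settle the question, because $\{B_0=0\}$ is itself a null set. Indeed, there are polynomial losses on which LoRA is trapped for every $A_0$ (Remark~\ref{rem:trap}). We show that a generic choice of the scalar step sizes can make up for the missing randomness in $B_0$. The schedule can be chosen once, before the problem is known.

\subsection{Related Work}

\subsubsection{LoRA Training Dynamics}
Xu et al.\ \cite{Xu} study LoRA GF for a factorized model. From small standard initialization and for a rank-one change of target, they reach an error that depends on the initialization scale. For higher rank they use a spectral initialization. Mu and Klabjan \cite{MK} and Wang et al.\ \cite{Wang} give rates of convergence to first-order stationarity. Kim et al.\ \cite{Kim} classify the second-order stationary points of LoRA objectives and appeal to general saddle-avoidance theorems to reach them. Kang et al.\ \cite[Remark 5.8]{Kang}, who analyze an orthogonalized flow, observe that almost-everywhere theorems give no guarantee for LoRA's initialization, and they treat small initialization separately.

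\subsubsection{Matrix Factorization}
The landscape of \eqref{eq:lra} is classical \cite{BH}. Bah et al.\ \cite{Bah} and Nguegnang et al.\ \cite{Ng} prove global convergence of GF and GD for two-layer linear networks from almost every point of the full parameter space. Ye and Du \cite{YD} treat targets of rank exactly $r$ from small initialization. Jiang et al.\ \cite{Jiang} treat general targets with a singular value gap, using small initialization and early stopping. Ward and Kolda \cite{WK} use a target-dependent initialization and $r\ge\rank W_0$. These last three results are quantitative and hold with high probability. Ours gives no bound on the time spent near saddles, but it holds almost surely, at every scale and for every target.

\subsubsection{Other Related Theoretical Work}
Saddle avoidance with varying step sizes and a fully random initial point is studied in \cite{PPW,MB}. Chen et al.\ \cite{CLL} combine random step sizes with random coordinate directions, whereas we always move along the full gradient. We regard step sizes as controls, and we borrow the rank and dimension arguments of discrete-time accessibility theory \cite{AS}, in particular the idea of universal nonsingular controls due to Sontag and Wirth \cite{SW}. Ascending chains of ideals are used in that theory in \cite{Sara}. The idea of eliminating finitely many parameters by repeating an experiment appears in \cite{Sontag}. We prove the versions we need.

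\subsection{Contributions}
\begin{enumerate}
\item We give a condition on the gradient and Hessian under which GD, initialized at random on a proper subspace, avoids strict saddles for almost every schedule. The exceptional set of schedules is the same for all members of a finite-dimensional analytic family of objectives (Theorem~\ref{thm:abstract}).
\item We verify this condition for LoRA on analytic losses with any number of adapted layers, with or without weight decay, under a hypothesis that involves only the pretrained weights (Theorem~\ref{thm:general}).
\item For \eqref{eq:lra} we need no hypothesis on $W_0$. LoRA converges from the standard initialization to the EYM optimum, and the convergence is eventually linear when the optimum is unique and the steps are bounded below (Theorem~\ref{thm:main}). We also obtain the exact rank-accuracy trade-off for regression with correlated inputs (Corollary~\ref{cor:reg}).
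\end{enumerate}

\subsection{Notation}
We write $\norm{\cdot}$ for the Frobenius or Euclidean norm, $\op{\cdot}$ for the operator norm, and $s_1(W)\ge s_2(W)\ge\cdots$ for singular values. The terms ``null'' and ``almost every'' refer to Lebesgue measure. A \emph{strict saddle} is a critical point whose Hessian has a negative eigenvalue. Every other critical point is \emph{second-order stationary}.

A vector $v$ is \emph{cyclic} for a matrix $H$ if $v,Hv,H^2v,\dots$ span the whole space. For symmetric $H$, this holds exactly when no eigenvector of $H$ is orthogonal to $v$, and it forces the eigenvalues to be simple.

A \emph{random schedule} is a sequence $(\alpha_t)_{t\ge0}$ of independent positive random variables, each with a density, such that $\sum_t\alpha_t=\infty$ almost surely. For example, the $\alpha_t$ may be uniform on $[1-\varepsilon,1]$ for any $0<\varepsilon<1$.

\section{Results}

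\subsection{Gradient Descent Initialized on a Subspace}

Let $\Theta=\R^d$ and let $S\subset\Theta$ be a subspace of codimension $c\ge1$. For a real analytic objective $g$, put
\[
T_\alpha(\theta)=\theta-\alpha\nabla g(\theta),\qquad
\mathcal K(\theta)=\operatorname{span}\{(\nabla^2g(\theta))^j\,\nabla g(\theta):j\ge0\}.
\]
A \emph{run} is a sequence $\theta_{t+1}=T_{\alpha_t}(\theta_t)$. We call it \emph{stable} if
\begin{equation}\label{eq:stable}
\alpha_t\op{\nabla^2g(\theta_t)}<1\quad\text{and}\quad\alpha_t\op{\nabla^2g(0)}<1\qquad\text{for all }t.
\end{equation}

Changing a step size $\alpha$ has the same first-order effect as displacing the current point in the direction $(I-\alpha\nabla^2g)^{-1}\nabla g$. As $\alpha$ varies, these directions span $\mathcal K(\theta)$. We therefore say that $g$ satisfies the \emph{Krylov condition on $S$} if
\begin{equation}\label{eq:krylov}
DT_\alpha(\theta_0)\,S+\mathcal K\big(T_\alpha(\theta_0)\big)=\Theta
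\qquad\text{for some }\theta_0\in S\text{ and }\alpha\in\R .
\end{equation}
The condition has to be checked at only one point, and $\alpha=0$ is allowed.

To treat many objectives with one schedule, let $g_\xi(\theta)$ be jointly real analytic in $\theta\in\Theta$ and in a parameter $\xi$ from an open set $\Xi\subset\R^p$. Running GD from $K$ initial points with the same steps is the same as running it on
\[
g_\xi^{[K]}(\theta^1,\dots,\theta^K)=g_\xi(\theta^1)+\dots+g_\xi(\theta^K).
\]

\begin{assumption}[Krylov Condition for Copies]\label{ass:krylov}
For every $\xi\in\Xi$, we have $\nabla g_\xi(0)=0$, and $g_\xi^{[p+1]}$ satisfies the Krylov condition on $S^{p+1}$.
\end{assumption}

Converging to a strict saddle imposes at least one constraint on each run. Hence $p+1$ runs impose more constraints than the $p$ parameters can absorb. This count leads to our first result.

\begin{theorem}\label{thm:abstract}
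Suppose that Assumption~\ref{ass:krylov} holds and $N\ge(p+1)^2c$. Fix positive steps $(\alpha_t)_{t\ge N}$ with divergent sum. Then almost every $(\alpha_0,\dots,\alpha_{N-1})\in(0,\infty)^N$ has the following property. For \emph{every} $\xi\in\Xi$, the set of $\theta_0\in S$ whose run is stable and converges to a strict saddle of $g_\xi$ is null in $S$.

A random schedule has the same property with probability one.
\end{theorem}

The proof is given in Appendices~\ref{app:span} and~\ref{app:avoid}.

\subsection{Analytic Fine-Tuning Objectives}

Consider $L$ adapted layers with updates $\Delta^\ell\in\R^{n_\ell\times m_\ell}$. Let $f_\xi(\Delta^1,\dots,\Delta^L)$ be the loss after these updates are added to the pretrained weights. We take $f_\xi$ to be jointly real analytic in the updates and in $\xi\in\Xi$. For instance, $\xi$ may list the pretrained weights and the training data of a network with analytic activations. With weight decay $\gamma\ge0$, LoRA minimizes
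\begin{equation}\label{eq:general}
g(B,A)=f_\xi(B^1A^1,\dots,B^LA^L)+\frac\gamma2\big(\norm B^2+\norm A^2\big).
\end{equation}
Given a schedule and a learning rate $\eta>0$, the iteration is
\begin{equation}\label{eq:gd}
B_{t+1}=B_t-\eta\alpha_t\nabla_Bg(B_t,A_t),\qquad
A_{t+1}=A_t-\eta\alpha_t\nabla_Ag(B_t,A_t),\qquad B_0=0 .
\end{equation}
This is the simultaneous scheme of \cite{RK} with varying steps. Stability now refers to \eqref{eq:stable} with the steps $\eta\alpha_t$. Let $G^\ell$ be the gradient of $f_\xi$ with respect to $\Delta^\ell$ at $\Delta=0$.

\begin{assumption}[Nondegeneracy at the Pretrained Weights]\label{ass:nondeg}
\leavevmode
\begin{enumerate}
\item[(i)] Each $G^\ell$ has rank $n_\ell$, and the $\sum_\ell n_\ell$ singular values of $G^1,\dots,G^L$ are distinct.
\item[(ii)] For each left singular vector $u$ of $G^\ell$, the quadratic form $x\mapsto\nabla^2f_\xi(0)[ux^T,ux^T]$ on $\R^{m_\ell}$ has rank at least $r$. Here $ux^T$ perturbs layer $\ell$ only.
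\end{enumerate}
\end{assumption}

Part (i) requires $n_\ell\le m_\ell$, and it then holds for generic gradients. Part (ii) holds if $r\le m_\ell$ and the Hessian is positive on rank-one directions. Under this assumption we verify \eqref{eq:krylov} at a small $A_0$ by first-order perturbation theory, which gives our next result.

\begin{theorem}\label{thm:general}
With probability one, a random schedule has the following property. Let $\xi$ be any parameter satisfying Assumption~\ref{ass:nondeg}, and let $\gamma\ge0$ and $\eta>0$. For almost every $A_0$, if the run \eqref{eq:gd} is stable and converges, then its limit is second-order stationary.

Suppose also that either $\gamma>0$ and $f_\xi$ is bounded below, or $\gamma=0$ and $f_\xi$ has bounded sublevel sets. Then the run is stable and converges whenever $\eta\sup_t\alpha_t$ is below a positive threshold that depends only on $g$ and on a bound for $\norm{A_0}$.
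\end{theorem}

The proof is given in Appendices~\ref{app:bounded} and~\ref{app:general}. A modification of the trace-squared objective of \cite{RK} shows that the distinctness requirement cannot simply be dropped.

\begin{remark}[A Trap for Standard Initialization]\label{rem:trap}
Let $r<n=m$, let $\Tr W_0\ne0$, and take $\gamma=0$ and
\[
f(\Delta)=\tfrac12\Tr^2(W_0-\Delta)+\tfrac14\big(\norm{\Delta-\Delta^T}^2-1\big)^2 .
\]
At symmetric $\Delta$, the gradient is $-\Tr(W_0-\Delta)I$. By induction, $B_t$ is a multiple of $A_0^T$ and $A_t$ is a multiple of $A_0$. Thus $B_tA_t$ is symmetric, and the loss stays at least $1/4$ for every $A_0$ and every schedule. Yet the rank-one update $\Tr(W_0)e_1e_1^T+e_1e_2^T/\sqrt2$ has zero loss. A point of this form with $A\neq0$ and $\Tr(W_0-BA)=0$ is a strict saddle: perturbing $B$ by $zx^T$, where $z\ne0$, $Az=0$ and $A^Tx\ne0$, gives negative curvature.
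\end{remark}

\subsection{Low-Rank Approximation}

For \eqref{eq:lra}, the iteration \eqref{eq:gd} reads
\begin{equation}\label{eq:gdlra}
B_{t+1}=B_t+\eta\alpha_t(W_0-B_tA_t)A_t^T,\qquad
A_{t+1}=A_t+\eta\alpha_tB_t^T(W_0-B_tA_t),\qquad B_0=0 .
\end{equation}
A target that is tall, is rank deficient, or has repeated singular values violates Assumption~\ref{ass:nondeg}. We cover these targets by reducing to singular values of multiplicity at most $r$ and then checking \eqref{eq:krylov} after one small step. The only restriction left is the step-size bound
\begin{equation}\label{eq:step}
\eta\,\sup_t\alpha_t\le\frac{1}{10\big(\op{A_0}^2+\norm{W_0}\big)} .
\end{equation}
We arrive at our main result.

\begin{theorem}\label{thm:main}
With probability one, a random schedule has the following property. Let $n,m$ and $1\le r<\min(n,m)$ be arbitrary, let $W_0\in\R^{n\times m}$ be any matrix, and let $\eta>0$. For almost every $A_0$ satisfying \eqref{eq:step}, the iterates \eqref{eq:gdlra} converge to a global minimizer of \eqref{eq:lra}. In particular,
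\begin{equation}\label{eq:tradeoff}
\lim_{t\to\infty}\norm{W_0-B_tA_t}^2=\sum_{i>r}s_i(W_0)^2 .
\end{equation}
If $s_r(W_0)>s_{r+1}(W_0)$, then $B_tA_t$ converges to the rank-$r$ truncated SVD of $W_0$, and the excess loss is $O\big(\exp(-\mu\eta\sum_{j<t}\alpha_j)\big)$ for some $\mu>0$ depending on the run.

For fixed $n,m,r$, only finitely many steps need to be generic. Let $N=(\min(n,m)+1)^2nr$, and fix any positive steps $(\alpha_t)_{t\ge N}$ with divergent sum, for example constant ones. Then the same property holds for almost every $(\alpha_0,\dots,\alpha_{N-1})$.
\end{theorem}

Once the schedule is drawn, the algorithm has no randomness other than $A_0$. Suppose that the schedule is bounded, that $A_0$ is Gaussian with any variance, and that $\eta$ is the largest power of two satisfying \eqref{eq:step}. Only countably many values of $\eta$ occur, so \eqref{eq:tradeoff} holds with probability one. The theorem is proved in Appendix~\ref{app:lra}, and the following two extensions in Appendix~\ref{app:ext}.

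\begin{corollary}[Continuation by Gradient Flow]\label{cor:flow}
Let $N$ be as in Theorem~\ref{thm:main}. For almost every $(\alpha_0,\dots,\alpha_{N-1})\in(0,\infty)^N$, every $W_0$, every $\eta>0$, and almost every $A_0$ satisfying \eqref{eq:step} for these $N$ steps, the GF of \eqref{eq:lra} started at $(B_N,A_N)$ converges to a global minimizer.
\end{corollary}

The $N$ preliminary steps may be arbitrarily short, and they use no spectral information about $W_0$.

\begin{corollary}[Correlated Inputs]\label{cor:reg}
With probability one, a random schedule has the following property. Let $r<\min(n,m)$, let $\Gamma\in\R^{m\times m}$ be positive definite, and suppose that the nonzero singular values of $W_0\Gamma$ are distinct. Apply \eqref{eq:gd} to $g(B,A)=\frac12\norm{(W_0-BA)\Gamma^{1/2}}^2$. For every $\eta>0$ and almost every $A_0$ for which $\eta\sup_t\alpha_t$ is below the threshold of Theorem~\ref{thm:general}, the iterates converge to a global minimizer. The final loss is $\frac12\sum_{i>r}s_i(W_0\Gamma^{1/2})^2$.
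\end{corollary}

\section{Conclusion}

We showed that LoRA attains the EYM rank-accuracy trade-off from its standard initialization, for every target and for almost every learning-rate schedule. This replaces the spectral initialization and the boundedness assumption of \cite{RK} by a generic schedule and an explicit step-size bound, and it applies to the discrete algorithm itself. The underlying Krylov condition also yields second-order guarantees for analytic multi-layer losses.

The results have several limitations. We do not prove almost-sure convergence for an exactly constant step size, or for GF started directly at $(0,A_0)$. Some generic steps are essential to our proof. We give no bound on the time spent near saddles, and our value of $N$ is large. Finally, we treat only simultaneous updates, and Theorem~\ref{thm:general} does not cover layers with more rows than columns. Removing the generic steps for \eqref{eq:lra} is the most natural remaining problem.

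\appendix

\section{Step Sequences That Reach Every Direction}\label{app:span}

We repeatedly use the fact that a nonzero real analytic function on a connected domain has a closed, null, nowhere dense zero set.

Let $g$ be analytic with $\nabla g(0)=0$. A \emph{word} is a finite sequence $\pi=(\alpha_0,\dots,\alpha_{M-1})$ of real numbers, and $\pi\beta$ denotes the concatenation of two words. Put
\[
T_\pi=T_{\alpha_{M-1}}\circ\dots\circ T_{\alpha_0},\qquad
\Phi_M:S\times\R^M\to\Theta,\quad\Phi_M(x,\pi)=T_\pi(x).
\]
Call $\pi$ \emph{regular} if every $I-\alpha_i\nabla^2g(0)$ is invertible. In that case $T_\pi$ is a local diffeomorphism at its fixed point $0$. Call $\pi$ \emph{spanning} if the derivative $D\Phi_M(x,\pi)$, taken in both arguments, is onto for some $x\in S$. It is then onto for almost every $x\in S$.

\begin{lemma}\label{lem:some}
If $g$ satisfies the Krylov condition on $S$, then some word is spanning.
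\end{lemma}

\begin{proof}
Let $\rho$ be the largest rank of $D\Phi_M$ over all $M$ and all points. Appending a zero step does not decrease the rank, so we may fix $M\ge1$ for which $\rho$ is attained. Let $z$ be a point where $D\Phi_M$ has rank $\rho$. Write $V$ for the range of $D\Phi_M(z)$, and put $\theta=\Phi_M(z)$ and $H=\nabla^2g(\theta)$. The range of $D\Phi_{M+1}(z,\alpha)$ is
\[
(I-\alpha H)V+\R\,\nabla g(\theta).
\]
For small $\alpha$, the first summand already has dimension $\rho$. Hence $(I-\alpha H)^{-1}\nabla g(\theta)\in V$ for all small $\alpha$. Expanding in powers of $\alpha$ gives $\mathcal K(\theta)\subset V$.

Thus the matrix
\[
\big[\,D\Phi_M(z),\ \nabla g(\theta),\ H\nabla g(\theta),\ \dots,\ H^{d-1}\nabla g(\theta)\,\big]
\]
has rank at most $\rho$ on a dense set of points $z$. By continuity of its minors, this holds at every $z$. Take $z=(\theta_0,(\alpha,0,\dots,0))$ with $\theta_0$ and $\alpha$ from \eqref{eq:krylov}. There the rank is $d$, so $\rho=d$.
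\end{proof}

The next lemma says that no regular prefix can destroy this property.

\begin{lemma}\label{lem:extend}
Suppose that some word is spanning. Then for every regular word $\pi$ there is $\beta\in\R^c$ such that $\pi\beta$ is spanning.
\end{lemma}

\begin{proof}
Define $\Psi_M:S\times\R^M\to\Theta$ by $\Psi_M(x,\beta)=T_\beta(T_\pi(x))$, and let $\rho_M$ be the largest rank of its derivative. It suffices to show that $\rho_c=d$.

\emph{Step 1: $\rho_M=d$ for some $M$.}
Let $\mathcal O$ be the ring of germs of real analytic functions at $0\in\Theta$. Let $\mathcal O[J]$ be the polynomial ring over $\mathcal O$ in the entries of a linear map $J:S\to\Theta$. The ring $\mathcal O$ is Noetherian, and so is $\mathcal O[J]$ by the Hilbert basis theorem. For a word $\beta$, define
\[
\widehat T_\beta(\theta,J)=\big(T_\beta(\theta),\,DT_\beta(\theta)J\big),\qquad
\mathcal M_\beta(\theta,J)=\big[\,DT_\beta(\theta)J,\ \partial_\beta T_\beta(\theta)\,\big].
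\]
Let $\mathcal I\subset\mathcal O[J]$ be the ideal generated by the $d\times d$ minors of all the matrices $\mathcal M_\beta$.

Since $\pi$ is regular, composition with $\widehat T_\pi$ is an automorphism $\tau$ of $\mathcal O[J]$. By the chain rule, the columns of $\mathcal M_\beta\circ\widehat T_\pi$ are among the columns of $\mathcal M_{\pi\beta}$. Hence $\tau\mathcal I\subset\mathcal I$. The ascending chain $\mathcal I\subset\tau^{-1}\mathcal I\subset\tau^{-2}\mathcal I\subset\cdots$ stabilizes, which forces $\tau\mathcal I=\mathcal I$. Therefore the minors of the matrices $\mathcal M_\beta\circ\widehat T_\pi$ also generate $\mathcal I$.

Now restrict $\theta$ to $S$ and set $J$ equal to the inclusion $\iota:S\to\Theta$. This is a ring homomorphism from $\mathcal O[J]$ to the analytic germs on $S$. Because some word is spanning, it does not vanish on $\mathcal I$. So it does not vanish on some minor of some $\mathcal M_\beta\circ\widehat T_\pi$. Finally, $(\mathcal M_\beta\circ\widehat T_\pi)(x,\iota)=D\Psi_M(x,\beta)$, where $M$ is the length of $\beta$. This proves Step 1.

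\emph{Step 2: the rank increases at every step until it reaches $d$.}
The sequence $\rho_M$ is nondecreasing, and $\rho_0=\dim S=d-c$ because $\pi$ is regular. Suppose that $\rho_{M+1}=\rho_M$, and let $z$ be a point where $D\Psi_M$ has rank $\rho_M$. Then $\Psi_{M+1}$ has constant rank near $(z,0)$. By the constant rank theorem, it maps a neighborhood of $(z,0)$ into an embedded submanifold $\mathcal V$ of dimension $\rho_M$. The map $\Psi_M=\Psi_{M+1}(\cdot,0)$ is a submersion into $\mathcal V$ at $z$. It follows that $T_\alpha(\theta)\in\mathcal V$ for all $(\theta,\alpha)\in\mathcal V\times\R$ near $(\Psi_M(z),0)$.

By induction on $j$, the map $\Psi_{M+j}$ sends a neighborhood of $(z,0,\dots,0)$ into $\mathcal V$. Its rank is therefore at most $\rho_M$ on an open set, and hence everywhere. By Step 1, $\rho_M=d$. Thus $\rho_M$ increases strictly until it equals $d$, and $\rho_c=d$.
\end{proof}

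\begin{lemma}[One Word for All Parameters]\label{lem:universal}
Suppose that for every $\xi\in\Xi\subset\R^p$ we have $\nabla g_\xi(0)=0$ and $g_\xi$ satisfies the Krylov condition on $S$. Let $N\ge(p+1)c$. Then almost every $\pi\in\R^N$ is spanning for every $\xi$ for which it is regular.
\end{lemma}

\begin{proof}
Let $Z(\pi)$ be the set of $\xi$ for which $\pi$ is regular but not spanning. We have $Z(\pi\beta)\subset Z(\pi)$. Indeed, if $\pi$ is spanning and $\beta$ is regular, we can choose a point $x$ of surjectivity so close to $0$ that $DT_\beta(T_\pi x)$ is invertible.

Say that a set is \emph{$k$-thin} if it is covered by countably many connected analytic submanifolds of $\Xi$ of dimension $k$. For $k=-1$, this means that it is empty. The zero set of a nonzero analytic function $F$ on a connected $k$-dimensional submanifold is $(k-1)$-thin. To see this, work in countably many charts and note that each zero lies in a set $\{\partial^\nu F=0,\ \nabla\partial^\nu F\ne0\}$ for some multi-index $\nu$.

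We claim that if $Z(\pi)$ is $k$-thin with $k\ge0$, then $Z(\pi\beta)$ is $(k-1)$-thin for almost every $\beta\in\R^c$. For each covering manifold $\mathcal V$ that meets $Z(\pi)$, choose $\xi_{\mathcal V}\in\mathcal V\cap Z(\pi)$. By Lemmas~\ref{lem:some} and~\ref{lem:extend}, there are $x\in S$ and a $d\times d$ minor $F(\xi,\beta)$ of $D\Phi(x,\pi\beta)$ such that $F(\xi_{\mathcal V},\cdot)\not\equiv0$. For almost every $\beta$, the function $F(\cdot,\beta)$ is therefore not identically zero on $\mathcal V$. It vanishes on $\mathcal V\cap Z(\pi\beta)$. Taking the countable union over $\mathcal V$ proves the claim.

The set $\Xi$ is $p$-thin. Applying the claim to $p+1$ successive blocks of $c$ steps, each chosen outside a null set that depends on the earlier blocks, gives $Z(\pi)=\emptyset$. The set $\{(\xi,\pi):\xi\in Z(\pi)\}$ is the intersection of an open set and a closed set. Its projection $\{\pi:Z(\pi)\ne\emptyset\}$ is thus $\sigma$-compact, and it is null by Tonelli's theorem.
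\end{proof}

\section{Proof of Theorem~\ref{thm:abstract}}\label{app:avoid}

Fix $(\alpha_t)_{t\ge N}$. Let $\mathcal B$ be the set of pairs $(\xi,\theta)$ such that the run of $g_\xi$ with $\theta_N=\theta$ satisfies \eqref{eq:stable} for $t\ge N$ and converges to a strict saddle. The following lemma is the usual invariant-cone argument behind center-stable manifolds (compare \cite{MB}), with a parameter included.

\begin{lemma}\label{lem:cone}
The set $\mathcal B$ is covered by countably many sets of the form $\{(\xi,\chi(\xi,y)):(\xi,y)\in Y\}$, where $Y\subset\R^p\times\R^{d-1}$ and $\chi$ is Lipschitz.
\end{lemma}

\begin{proof}
Let $\theta_*$ be a strict saddle of $g_{\xi_*}$, with Hessian $H_*$. Split $\Theta=\Theta_-\oplus\Theta_+$ into the sums of the negative and the nonnegative eigenspaces. Choose $\mu>0$ with $H_*\preceq-\mu I$ on $\Theta_-$, and put $\delta=\mu/8$. There are a product $U$ of open balls around $(\xi_*,\theta_*)$ and a constant $\Lambda$ such that, on $U$,
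\[
\op{\nabla^2g_\xi(\theta)-H_*}\le\delta,\qquad
\norm{\nabla g_\xi(\theta)-\nabla g_{\xi'}(\theta)}\le\delta\Lambda\norm{\xi-\xi'} .
\]

Consider two runs, with parameters $\xi$ and $\xi'$, that remain in $U$ and satisfy \eqref{eq:stable} for all $t\ge t_0$. Then $\alpha_t\op{H_*}\le8/7$ for $t\ge t_0$, so $I-\alpha_tH_*$ is nonexpansive on $\Theta_+$. Write the difference of the runs as $u_t+y_t\in\Theta_-\oplus\Theta_+$, and put $\omega=\Lambda\norm{\xi-\xi'}$. We have
\[
u_{t+1}+y_{t+1}=(I-\alpha_tH_*)(u_t+y_t)+\alpha_te_t,\qquad
\norm{e_t}\le\delta\big(\norm{u_t}+\norm{y_t}+\omega\big).
\]
Let $b_t=\norm{u_t}-\norm{y_t}-\omega$. If $b_t>0$, then $\norm{e_t}\le2\delta\norm{u_t}$, and so
\[
b_{t+1}\ge b_t+\alpha_t(\mu-4\delta)\norm{u_t}\ge(1+\alpha_t\mu/2)\,b_t .
\]
Since $\sum_t\alpha_t=\infty$ and $U$ is bounded, this is impossible. Hence $\norm{u_{t_0}}\le\norm{y_{t_0}}+\Lambda\norm{\xi-\xi'}$. The states at time $t_0$ of all such runs therefore form a Lipschitz graph over a subset of $\Xi\times\Theta_+$, and $\dim\Theta_+\le d-1$.

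Countably many sets $U$ cover all the pairs $(\xi_*,\theta_*)$. Each run from $\mathcal B$ remains in one of them from some time $t_0\ge N$ on. By \eqref{eq:stable}, the map $(\xi,\theta_N)\mapsto(\xi,\theta_{t_0})$ is a local diffeomorphism at every point of $\mathcal B$. Pulling the graphs back through countably many Lipschitz local inverses gives the claimed cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Put $K=p+1$ and
\[
\mathcal B^{[K]}=\{(\xi,\theta^1,\dots,\theta^K):(\xi,\theta^i)\in\mathcal B\text{ for all }i\}.
\]
By Lemma~\ref{lem:cone}, this set is covered by countably many Lipschitz images of subsets of $\R^{p+K(d-1)}$. This dimension is $K$ less than that of $\Xi\times\Theta^K$.

Let $\Phi^\xi_N$ be the map of Appendix~\ref{app:span} for $g_\xi^{[K]}$ and $S^K$. Define
\[
\Omega:\Xi\times S^K\times\R^N\to\Xi\times\Theta^K,\qquad\Omega(\xi,x,\pi)=\big(\xi,\Phi^\xi_N(x,\pi)\big).
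\]
On the open set $O$ where $D\Phi_N^\xi(x,\pi)$ is onto, $\Omega$ is a submersion, and so in local coordinates it is a projection. Hence $O\cap\Omega^{-1}(\mathcal B^{[K]})$ is covered by countably many Lipschitz images of subsets of a Euclidean space of dimension
\[
(p+K\dim S+N)-K=K\dim S+N-1 .
\]
Its projection $\mathcal N$ to $S^K\times\R^N$ is therefore null. By Fubini's theorem, the section $\mathcal N_\pi\subset S^K$ is null for almost every $\pi$.

The codimension of $S^K$ is $Kc$, and $N\ge(p+1)Kc$. So almost every $\pi$ also satisfies the conclusion of Lemma~\ref{lem:universal} for the family $g_\xi^{[K]}$. Fix a $\pi$ with both properties, and fix any $\xi$. Let $E\subset S$ be the Borel set of initial points whose run is stable and converges to a strict saddle. If $E\ne\emptyset$, then $\pi$ is regular for $\xi$ by \eqref{eq:stable}, and hence spanning. We have
\[
E^K\subset\mathcal N_\pi\cup\{x\in S^K:D\Phi_N^\xi(x,\pi)\text{ is not onto}\},
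\]
and both sets on the right are null. Thus $E^K$ is null, and so is $E$.

It remains to treat a random schedule. The measure of $E$ is a Borel function of the schedule and $\xi$. The set of schedules that fail for some $\xi$ is thus the projection of a Borel set, and is universally measurable \cite[Theorem 21.10]{Kechris}. Conditioning on $(\alpha_t)_{t\ge N}$ shows that it has probability zero.
\end{proof}

\section{Boundedness and Convergence of the Iterates}\label{app:bounded}

We use the following consequence of the \L ojasiewicz inequality \cite{AMA}. Let $g$ be real analytic and $\zeta>0$. A bounded sequence converges if
\[
g(\theta_t)-g(\theta_{t+1})\ge\zeta\,\norm{\nabla g(\theta_t)}\,\norm{\theta_{t+1}-\theta_t}
\]
for all $t$, and $g(\theta_{t+1})=g(\theta_t)$ implies $\theta_{t+1}=\theta_t$. Every bounded GF trajectory of $g$ converges to a critical point.

Note also that the limit of a convergent run with $\sum_t\alpha_t=\infty$ is critical. Otherwise the inner product of $\theta_t$ with the limiting gradient would tend to $-\infty$. The balancing estimate in the next proof is standard \cite{DHL,Ng}.

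\begin{lemma}\label{lem:bounded}
Let $g$ be as in \eqref{eq:general}. Suppose that either $\gamma>0$ and $f$ is bounded below, or $\gamma=0$ and $f$ has bounded sublevel sets. For each bound on $\norm{A_0}$, there is $\bar\alpha>0$ such that every run from $(0,A_0)$ with steps in $(0,\bar\alpha]$ is stable and converges. For \eqref{eq:lra} with $W_0\ne0$, one may take $\bar\alpha=1/(10\kappa)$, where $\kappa=\op{A_0}^2+\norm{W_0}$.
\end{lemma}

\begin{proof}
We first define a compact set $\mathcal C$. If $\gamma>0$, let $\mathcal C$ be a sublevel set of $g$ that contains the allowed initial points. If $\gamma=0$, let $a$ bound each $\op{A_0^\ell}^2$, let $b$ bound $\norm\Delta$ on $\{f\le f(0)\}$, fix $\delta>0$, and put
\[
\mathcal C=\big\{\theta:\ g(\theta)\le f(0),\ \ \op{A^\ell}^2\le a+b+\delta,\ \ \op{B^\ell}^2\le a+b+\delta\ \text{ for all }\ell\big\}.
\]
In this case we require $2\bar\alpha(f(0)-\min f)\le\delta$. In both cases, we take $\bar\alpha$ so small that $\bar\alpha\op{\nabla^2g(0)}<1$ and
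\begin{equation}\label{eq:segment}
\bar\alpha\,\op{\nabla^2g(\theta-\tau\nabla g(\theta))}<1\qquad\text{for }\theta\in\mathcal C,\ 0\le\tau\le\bar\alpha .
\end{equation}
As long as $\theta_t\in\mathcal C$, Taylor's formula gives
\begin{equation}\label{eq:descent}
g(\theta_{t+1})\le g(\theta_t)-\tfrac12\alpha_t\norm{\nabla g(\theta_t)}^2 .
\end{equation}
If $\gamma>0$, this keeps the run in $\mathcal C$.

If $\gamma=0$, fix a layer and put $D_t=A_tA_t^T-B_t^TB_t$. The terms linear in $\alpha_t$ cancel in $D_{t+1}-D_t$, so
\[
\op{D_{t+1}-D_t}\le\alpha_t^2\norm{\nabla g(\theta_t)}^2\le2\bar\alpha\big(g(\theta_t)-g(\theta_{t+1})\big).
\]
Summing gives $\op{D_{t+1}}\le a+\delta$. Next, for any pair $(B,A)$ with $D=AA^T-B^TB$,
\begin{equation}\label{eq:balance}
\max\big(\op A^2,\op B^2\big)\le\op D+\op{BA}.
\end{equation}
Indeed, let $v$ be a unit top eigenvector of $AA^T$, with eigenvalue $\nu>0$. Applying $BA$ to the unit vector $A^Tv/\sqrt\nu$ gives $\op{BA}^2\ge\nu\norm{Bv}^2\ge\nu(\nu-\op D)$. This bounds $\nu$ as claimed, and the argument for $B$ is symmetric. Hence $\theta_{t+1}\in\mathcal C$.

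By induction the run stays in $\mathcal C$, so it is stable. By \eqref{eq:descent} and the theorem quoted above, it converges.

For \eqref{eq:lra}, take $a=\op{A_0}^2$, $b=2\norm{W_0}$ and $\delta=\norm{W_0}$. The requirement involving $\delta$ holds, and $\op{\nabla^2g(0)}=s_1(W_0)\le\kappa$. With $R=W_0-BA$, the Hessian form in the direction $(E,F)$ is
\begin{equation}\label{eq:hess}
\norm{EA+BF}^2-2\ip R{EF}.
\end{equation}
Hence $\op{\nabla^2g}\le\op A^2+\op B^2+\op R$. On $\mathcal C$ we have $\op A^2,\op B^2\le3\kappa$ and $\norm R\le\kappa$. After a step of size $\tau\le1/(10\kappa)$, each factor has operator norm at most $1.1\sqrt{3\kappa}$. The residual becomes
\[
R-\tau(RA^TA+BB^TR)-\tau^2RA^TB^TR,
\]
which has norm at most $1.63\kappa$. The Hessian therefore has norm at most $8.89\kappa$, and \eqref{eq:segment} holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

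\begin{lemma}[Splitting of an Eigenspace]\label{lem:split}
Let $H(\varepsilon)$ be a smooth family of symmetric matrices and $v(\varepsilon)$ a continuous family of vectors. Let $\mathcal E$ be an eigenspace of $H(0)$, with orthogonal projector $\Pi$. Suppose that $\Pi v(0)$ is cyclic for the compression $\Pi H'(0)\Pi$ on $\mathcal E$. Then $\operatorname{span}\{H(\varepsilon)^jv(\varepsilon):j\ge0\}$ contains vectors that converge to a basis of $\mathcal E$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Let $h$ be the eigenvalue, and let $\Pi_\varepsilon=\Pi+O(\varepsilon)$ be the spectral projector of $H(\varepsilon)$ for the eigenvalues near $h$. Both $\Pi_\varepsilon$ and $M_\varepsilon=\varepsilon^{-1}\Pi_\varepsilon(H(\varepsilon)-hI)\Pi_\varepsilon$ are polynomials in $H(\varepsilon)$. Since
\[
\Pi_\varepsilon(H(0)-hI)\Pi_\varepsilon=(\Pi_\varepsilon-\Pi)(H(0)-hI)(\Pi_\varepsilon-\Pi)=O(\varepsilon^2),
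\]
we have $M_\varepsilon\to\Pi H'(0)\Pi$. The vectors $M_\varepsilon^j\Pi_\varepsilon v(\varepsilon)$, for $0\le j<\dim\mathcal E$, have the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $C^\ell=(A^\ell)^T$, and let $S=\{B=0\}$. We apply Theorem~\ref{thm:abstract} to the objectives $\eta g$, with parameter $(\xi,\gamma,\eta)$. The parameter ranges over the set where $\eta>0$, Assumption~\ref{ass:nondeg} holds, and $\gamma+\sigma>0$ for each singular value $\sigma$ of each $G^\ell$. This set is open. Clearly $\nabla g(0)=0$. We check \eqref{eq:krylov} with $\alpha=0$ for any number $K$ of copies. The factor $\eta$ does not affect this condition.

At the point $(B,C)=(0,\sqrt\varepsilon\,C)$, the gradient is $\sqrt\varepsilon\,(G^\ell C^\ell,\gamma C^\ell)_\ell$. The Hessian form in the direction $(E,F)$ is
\[
2\sum_\ell\ip{G^\ell}{E^\ell(F^\ell)^T}+\gamma\big(\norm E^2+\norm F^2\big)
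+\varepsilon\,\nabla^2f(0)[X,X],\qquad X^\ell=E^\ell(C^\ell)^T .
\]
Let $(\sigma,u,v)$ be a singular triple of $G^\ell$. By Assumption~\ref{ass:nondeg}(i), the eigenspace at $\varepsilon=0$ for the eigenvalue $\gamma+\sigma$ is $\{(ue^T,ve^T):e\in\R^r\}$, supported in layer $\ell$. The left singular vectors span $\R^{n_\ell}$, so these eigenspaces together with $S$ span $\Theta$.

Let $Q_u$ be the matrix of the form in Assumption~\ref{ass:nondeg}(ii), and drop the index $\ell$. In the coordinate $e$, the compression of the $\varepsilon$-derivative of the Hessian is $\frac12C^TQ_uC$. The projection of the gradient, divided by $\sqrt\varepsilon$, is a nonzero multiple of $C^Tv$.

We claim that for almost every $C$, the matrix $C^TQ_uC$ is invertible and $C^Tv$ is cyclic for it. Both conditions say that a polynomial in $C$ is nonzero, so one example suffices. Since $\rank Q_u\ge r$, a generic $r$-dimensional subspace is nondegenerate for $Q_u$ and is not orthogonal to $v$. Take a $Q_u$-orthogonal basis $c_1,\dots,c_r$ of such a subspace with $v^Tc_1\ne0$, and put $q_l=c_l^TQ_uc_l\ne0$. Whenever $v^Tc_l=0$, replace $(c_1,c_l)$ by
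\[
(c_1+\delta q_1c_l,\ \ c_l-\delta q_lc_1)
\]
with a small $\delta\ne0$. This preserves $Q_u$-orthogonality and makes $v^Tc_l\ne0$. Finally, rescale the vectors so that the $q_l$ are distinct. For $C=[c_1,\dots,c_r]$, the matrix $C^TQ_uC$ is diagonal with distinct nonzero entries, and $C^Tv$ has no zero entry. This proves the claim.

Choose $C$ so that the claim holds for all singular triples at once. In copy $i$, use $\tau_iC$. Choose the $\tau_i>0$ so that, for each $u$, the matrices $\tau_i^2C^TQ_uC$ have disjoint spectra. On each of the eigenspaces for $g^{[K]}$, the compression then has simple spectrum and the projected gradient is cyclic. By Lemma~\ref{lem:split}, $S^K+\mathcal K=\Theta^K$ for small $\varepsilon>0$.

Theorem~\ref{thm:abstract} now excludes strict saddles. The remaining assertions follow from Appendix~\ref{app:bounded}.
\end{proof}

\section{Learning Dynamics for Low-Rank Approximation}\label{app:lra}

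This appendix proves Theorem~\ref{thm:main}. Replacing $(W_0,B,A)$ by $(\eta W_0,\sqrt\eta B,\sqrt\eta A)$ turns the steps $\eta\alpha_t$ into $\alpha_t$ and preserves \eqref{eq:step}. We may therefore take $\eta=1$. The case $W_0=0$ is trivial. Otherwise, by Lemma~\ref{lem:bounded}, every run satisfying \eqref{eq:step} is stable and converges to a critical point.

\subsection{Critical Points}

The following fact is known (see \cite{BH,Bah}). We include a proof that allows any rank and any multiplicities.

\begin{lemma}\label{lem:landscape}
In any dimensions, every second-order stationary point of \eqref{eq:lra} is a global minimizer.
\end{lemma}

\begin{proof}
Put $X=BA$ and $R=W_0-X$, and assume $R\ne0$. At a critical point, $RA^T=0$ and $B^TR=0$. Thus $X$ and $R$ have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of $W_0$ are those of $X$ together with those of $R$.

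Let $(\rho,u,v)$ be a top singular triple of $R$. Then $B^Tu=0$ and $Av=0$. Taking $E=ux^T$ and $F=yv^T$ in \eqref{eq:hess} gives
\[
\norm{A^Tx}^2+\norm{By}^2\ge2\rho\,x^Ty\qquad\text{for all }x,y\in\R^r .
\]
Rescaling $x$ shows that $\norm{A^Tx}\norm{By}\ge\rho\,x^Ty$. With $y=x$, this shows that $A$ has rank $r$. With $y=AA^Tx$, it gives $\norm{Xz}\ge\rho\norm z$ for every $z=A^Tx$. Hence $s_r(X)\ge s_1(R)$, so $X$ carries the $r$ largest singular values of $W_0$.
\end{proof}

\subsection{Reduction of Multiplicities}

By orthogonal invariance, assume that $W_0$ is diagonal. Let $\sigma_1>\dots>\sigma_q>0$ be its distinct positive singular values, with multiplicities $m_1,\dots,m_q$. Put $m_0=m-\rank W_0$. The rows of $B$ beyond the first $\rank W_0$ remain zero, and we discard them.

Split $B$ and $C=A^T$ into row blocks $B^{(j)},C^{(j)}\in\R^{m_j\times r}$ for $1\le j\le q$, together with $C^{(0)}\in\R^{m_0\times r}$. With $P=C^TC$ and $Q=B^TB$, one step is
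\begin{align*}
B^{(j)}&\leftarrow B^{(j)}+\alpha\big(\sigma_jC^{(j)}-B^{(j)}P\big),\\
C^{(j)}&\leftarrow C^{(j)}+\alpha\big(\sigma_jB^{(j)}-C^{(j)}Q\big),\\
C^{(0)}&\leftarrow C^{(0)}-\alpha\,C^{(0)}Q .
\end{align*}
The loss satisfies
\begin{equation}\label{eq:blockloss}
g-\tfrac12\norm{W_0}^2=-\sum_{j\ge1}\sigma_j\ip{B^{(j)}}{C^{(j)}}+\tfrac12\Tr(PQ).
\end{equation}

Suppose that $m_j>r$ for some $j\ge0$. For almost every initialization, $C^{(j)}$ has full column rank. Let $\widetilde C^{(j)}$ be any $r\times r$ matrix with the same Gram matrix. Then $C^{(j)}=O_j\widetilde C^{(j)}$, where $O_j$ has orthonormal columns. By the update formulas, block $j$ of the run equals $O_j$ times block $j$ of a run for the problem in which $m_j$ is replaced by $r$. Doing this for every such block gives a \emph{reduced problem} with all $m_j\le r$.

The reduction preserves $\op{A_0}$ and does not increase $\norm{W_0}$, so it preserves \eqref{eq:step}. It also preserves \eqref{eq:blockloss} and the $r$ largest singular values of the target. Hence the original run reaches a global minimizer if the reduced run does.

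Null sets of initializations transfer as well. For each $k\ge r$, the Gram map is a surjective submersion from the $k\times r$ matrices of full column rank to the positive definite matrices. By Fubini's theorem, a set of Gram matrices is null exactly when its preimage is null, whatever the value of $k$. It therefore suffices to treat reduced problems.

\subsection{A Single Block}

Suppose that $q=1$ and $m_0=0$. Since $m>r$, the reduced target is $\sigma_1I_r$. For almost every initialization, the initial $C$ has an SVD $U\diag(c_1,\dots,c_r)V^T$ with all $c_l>0$. Both factors stay diagonal in these bases. Each pair $(b,c)$ of diagonal entries obeys
\[
b\leftarrow b+\alpha(\sigma_1-bc)c,\qquad c\leftarrow c+\alpha(\sigma_1-bc)b,
\]
which is the discrete form of the scalar system in \cite{RK}. Each step multiplies $b+c$ by $1+\alpha(\sigma_1-bc)$. This factor is positive, because $|\sigma_1-bc|\le\kappa$ and $\alpha\le1/(10\kappa)$. It exceeds one near the origin. So $b+c$ stays positive and $(b,c)$ cannot tend to $(0,0)$. Every other critical point has $bc=\sigma_1$, so the limit is optimal.

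\subsection{The Krylov Condition for Two or More Blocks}

We now let $W$ and $m$ denote the reduced target and its number of columns. There are at least two nonempty blocks, and $m\ge r+1$. Indeed, either no block was truncated, or one block has $r$ rows and another is nonempty. Let $S=\{B=0\}$.

\begin{lemma}\label{lem:generic}
For almost every $C$, the matrix $P=C^TC$ is positive definite with simple spectrum, and $C^{(j)}e$ is cyclic for $C^{(j)}(C^{(j)})^T$ for every $j\ge1$ and every eigenvector $e$ of $P$.
\end{lemma}

\begin{proof}
Positive definiteness is generic because $m\ge r$. Fix $j\ge1$. Since $m_j\le r$, almost every $C^{(j)}$ has $m_j$ distinct positive singular values. Fix such a block, and let $y$ be one of the corresponding right singular vectors. It suffices to show that $y$ is cyclic for $P$ for almost every choice of the other rows of $C$. For then $P$ has simple spectrum, and $y^Te\ne0$ for all such $y$ and all eigenvectors $e$. This says that $C^{(j)}e$ has a nonzero component along every left singular vector of $C^{(j)}$.

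Cyclicity is the nonvanishing of a polynomial in the other rows, so one example suffices. There are at least $r-m_j+1$ other rows. Choose $r-m_j$ of them to be an orthogonal basis of $\ker C^{(j)}$. Choose their lengths so that these rows and $C^{(j)}$ together have a Gram matrix $P'$ with simple spectrum. Note that $y$ is an eigenvector of $P'$. Choose one more row $z^T$ that is not orthogonal to any eigenvector of $P'$, and set the rest to zero. Then $P=P'+zz^T$.

Suppose that an eigenvector $e$ of $P$ satisfies $y^Te=0$. Then $0=y^TPe=(y^Tz)(z^Te)$, so $z^Te=0$. But then $e$ is an eigenvector of $P'$ orthogonal to $z$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:krylovlra}
For every $K\ge1$ and all $\sigma_1>\dots>\sigma_q>0$, the objective $g^{[K]}$ of the reduced problem satisfies the Krylov condition on $S^K$.
\end{lemma}

\begin{proof}
First consider one copy. Take $C$ as in Lemma~\ref{lem:generic}, and let $(\nu_l,e_l)$ be the eigenvalues and unit eigenvectors of $P$. We have $T_\varepsilon(0,C)=(\varepsilon WC,C)$. Let $H(\varepsilon)$ and $v(\varepsilon)$ be the Hessian and the gradient at this point, in the variables $(B,C)$. Then
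\[
v(0)=(-WC,0),\qquad H(0)(E,F)=(EP-WF,\ -W^TE).
\]
For each $j\ge1$ and each $l$, the equation $h^2=\nu_lh+\sigma_j^2$ has one positive root $h_{jl}$ and one negative root. These roots are the eigenvalues of $H(0)$, apart from the eigenvalue $0$ coming from block $0$. The root $h=h_{jl}$ acts on the space
\[
\mathcal E_{jl}=\big\{(h\,ue_l^T,\ -\sigma_j\,ue_l^T):u\in\R^{m_j}\big\},
\]
where $u$ is placed in block $j$. The spaces $\mathcal E_{jl}$ together with $S$ span $\Theta$.

By \eqref{eq:hess}, the quadratic form of $H'(0)$ is
\[
2\ip{EC^T}{WCF^T}+2\ip{WCC^T}{EF^T}.
\]
Put $x=C^{(j)}e_l$. On $\mathcal E_{jl}$, this form equals
\[
-2h\sigma_j^2\Big((u^Tx)^2+u^TC^{(j)}(C^{(j)})^Tu\Big).
\]
So in the coordinate $u$, the compression of $H'(0)$ is a nonzero multiple of $C^{(j)}(C^{(j)})^T+xx^T$. The projection of $v(0)$ is a nonzero multiple of $x$. Adding $xx^T$ to a matrix does not change the span of its powers applied to $x$. By Lemma~\ref{lem:generic}, the projection of $v(0)$ is therefore cyclic for the compression.

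Now use $\tau_iC$ in copy $i$. This preserves the conclusions of Lemma~\ref{lem:generic}. Choose the $\tau_i>0$ small and such that all the numbers $\tau_i^2\nu_l$ are distinct. The positive root is strictly increasing in $\nu_l$ and tends to $\sigma_j$ as $\nu_l\to0$. Hence the positive roots are distinct over all $i,j,l$, and each copy of each $\mathcal E_{jl}$ is a full eigenspace of the Hessian of $g^{[K]}$ at $\varepsilon=0$.

By Lemma~\ref{lem:split}, the space $\mathcal K$ at the point reached after the step $\varepsilon$ contains vectors converging to bases of all these eigenspaces. The image of a basis of $S^K$ under $DT_\varepsilon$ converges to that basis. So \eqref{eq:krylov} holds with $\alpha=\varepsilon$ for small $\varepsilon>0$.
\end{proof}

\subsection{Convergence and Rate}

Fix a pattern $(m_0,\dots,m_q)$ of reduced multiplicities with at least two nonempty blocks. Apply Theorem~\ref{thm:abstract} with $\xi=(\sigma_1,\dots,\sigma_q)$, which ranges over an open subset of $\R^q$. Assumption~\ref{ass:krylov} holds by Lemma~\ref{lem:krylovlra}. In terms of the original dimensions, $p=q\le\min(n,m)$ and $c\le nr$, so the value of $N$ in Theorem~\ref{thm:main} is large enough.

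There are finitely many patterns for given $(n,m,r)$, and countably many in all. Outside the union of their exceptional sets of schedules, the following holds for every target: for almost every $A_0$ satisfying \eqref{eq:step}, the reduced run converges to a second-order stationary point. Lemma~\ref{lem:landscape} and the EYM theorem give global optimality and \eqref{eq:tradeoff}.

Finally, return to the original problem and suppose that $s_r>s_{r+1}$, where $s_i=s_i(W_0)$. At a minimizer $(B,A)$, the product $X=BA$ is the truncated SVD, both factors have rank $r$, and $\op R=s_{r+1}$. Write
\[
E=BE_1+E_\perp,\qquad F=F_1A+F_\perp,\qquad B^TE_\perp=0,\quad F_\perp A^T=0 .
\]
Then $\ip R{EF}=\ip R{E_\perp F_\perp}$ and $E_\perp F_\perp=(E_\perp A)X^+(BF_\perp)$, where the pseudoinverse $X^+$ has operator norm $1/s_r$. Hence \eqref{eq:hess} is at least
\[
\norm{B(E_1+F_1)A}^2+\Big(1-\frac{s_{r+1}}{s_r}\Big)\big(\norm{E_\perp A}^2+\norm{BF_\perp}^2\big).
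\]
So the Hessian is positive definite on the normal space of the manifold of minimizers $\{(BM,M^{-1}A):\det M\ne0\}$.

Near the limit of the run, expand $g$ about the nearest point of this manifold. The gradient norm is bounded below by a multiple of the distance, and $g-\min g$ is bounded above by a multiple of its square. Thus $\norm{\nabla g}^2\ge2\mu(g-\min g)$ there, for some $\mu>0$. By \eqref{eq:descent}, each sufficiently late step multiplies the excess loss by at most $1-\mu\alpha_t$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Corollaries~\ref{cor:flow} and~\ref{cor:reg}}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
The flow conserves $AA^T-B^TB$ and decreases $g$. By \eqref{eq:balance} it is bounded, so it converges to a critical point.

The proof of Theorem~\ref{thm:abstract} uses the dynamics after time $N$ only through Lemma~\ref{lem:cone}. That lemma also holds for the flow. For two trajectories that remain in $U$, the same estimates show that the locally Lipschitz function $b=\norm u-\norm y-\omega$ satisfies $b'\ge\mu b/2$ almost everywhere on $\{b>0\}$. Hence $b\le0$. The flow maps at integer times are local diffeomorphisms that depend smoothly on $\xi$, so the graphs can be pulled back as before.

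The reduction of multiplicities applies to the flow without change. In the single-block case, $(b+c)'=(\sigma_1-bc)(b+c)$ again excludes convergence to the origin. Lemmas~\ref{lem:krylovlra} and~\ref{lem:landscape} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Since $\nabla_Bg=-(W_0-BA)\Gamma A^T$ and $B_0=0$, the columns of $B_t$ stay in the column space of $W_0$. We may assume $W_0\ne0$. Restricting to this space, we may assume that $W_0$ has full row rank $k\le m$. For each $k$ and $m$, the losses
\[
f_\xi(\Delta)=\tfrac12\Tr\big((W_0-\Delta)\Gamma(W_0-\Delta)^T\big),\qquad\xi=(W_0,\Gamma),\quad\Gamma\succ0,
\]
form an analytic family with bounded sublevel sets. The gradient at $\Delta=0$ is $-W_0\Gamma$, which has $k$ distinct positive singular values. The form in Assumption~\ref{ass:nondeg}(ii) is $x^T\Gamma x$, which has rank $m\ge r$.

By Theorem~\ref{thm:general}, applied to these countably many families, the run converges to a second-order stationary point for almost every admissible $A_0$. The invertible linear substitution $A\mapsto A\Gamma^{1/2}$ turns the objective into \eqref{eq:lra} with target $W_0\Gamma^{1/2}$, and it preserves second-order stationarity. Lemma~\ref{lem:landscape} and the EYM theorem give the result.
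\end{proof}

\end{document}
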